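\documentclass{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rad}{\mathsf{Rad}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The sharp sample complexity of ERMs]{The sharp sample complexity of ERMs\\ in every normed space}
\author{Claude}
\date{Autonomous unpublished manuscript}

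\begin{abstract}
Carmon, Livni and Yehudayoff proved that, for convex Lipschitz losses on the Euclidean ball of $\R^d$, every empirical risk minimizer (ERM) has excess risk at most $\eps$ after $O(\frac d\eps\ln\frac1\eps+\frac1{\eps^2})$ samples. We remove the logarithm, and we answer a broader question:
\begin{quote}
\emph{given an arbitrary norm, what is the sample complexity of ERMs on its unit ball, up to absolute constants?}
\end{quote}
At confidence $1-\delta$ the answer is $\Theta\big(\frac d\eps+\frac{\tau^2+\ln(1/\delta)}{\eps^2}\big)$, where $\tau$ is the type-2 constant of the dual norm.

On the Euclidean ball we also determine the dependence on the range $c$ and the Lipschitz constant $L\geq c$ of the losses. For $d\geq 3$ the sample complexity is $\Theta\big(\frac{cd}{\eps}\ln\frac{eL}{c}+\frac{c^2}{\eps^2}\ln\frac1\delta\big)$, so the term $\frac{L^2}{\eps^2}$ in the earlier bound is unnecessary. Above these thresholds all ERMs succeed, and below them there are problems on which all ERMs fail.
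\end{abstract}

\maketitle

\section{Introduction}

In stochastic convex optimization (SCO), a learner sees independent samples $z_1,\ldots,z_n$ and wants to minimize $F(x)=\E_z[f_z(x)]$, where each loss $f_z$ is convex. The most direct method is to minimize the empirical risk
\[ \hat F(x)=\frac1n\sum_{i=1}^n f_{z_i}(x). \]
Shalev-Shwartz, Shamir, Srebro and Sridharan~\cite{SSSS} discovered that this method can be far from optimal. For $1$-Lipschitz losses on the Euclidean ball of $\R^d$, stochastic gradient descent reaches excess risk $\eps$ with $O(\frac1{\eps^2})$ samples, whereas the number of samples an ERM needs grows with $d$.

Feldman~\cite{Feldman} showed that this number is $\Omega(\frac d\eps+\frac1{\eps^2})$ for the worst ERM, and adapted his construction to $\ell_p$ balls. Burla and Livni~\cite{BL} recently showed that at constant accuracy even the best ERM needs $\Omega(d)$ samples on the Euclidean ball.

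The strongest upper bound we know of is due to Carmon, Livni and Yehudayoff~\cite{CLY}. For $L$-Lipschitz losses that are bounded by $c$ on the unit ball $\cK$ of a norm, it reads
\begin{equation}\label{eq:CLY}
O\Big(\frac{cd}{\eps}\ln\frac{L}{\eps}+\rad_\cK^{-1}\Big(\frac{\eps}{2L}\Big)+\frac{c^2}{\eps^2}\ln\frac1\delta\Big).
\end{equation}
Here $\delta$ is the failure probability, and $\rad_\cK^{-1}(t)$ is the least sample size at which the worst-case Rademacher complexity of $1$-Lipschitz linear losses falls below $t$. For the Euclidean ball, the middle term is of order $\frac{L^2}{\eps^2}$. The bound is sometimes quoted without its logarithm (see~\cite[Appendix A]{CZMB}), but the theorems of~\cite{CLY} contain it. Ordinary chaining removes the corresponding logarithm from uniform convergence~\cite{CZMB}, at the slower rate $\frac{d}{\eps^2}$. This leaves the following question:
\begin{center}
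\emph{which parts of \eqref{eq:CLY} are necessary, and for which norms?}
\end{center}

\subsection{Our contribution}
For $c=L=1$ and for \emph{every} norm on $\R^d$, we prove that the sample complexity of ERMs is
\[ \Theta\Big(\frac d\eps+\frac{\tau^2+\ln(1/\delta)}{\eps^2}\Big), \]
where $\tau$ is the type-2 constant of the dual norm and the implied constants do not depend on the norm. The Euclidean norm has $\tau=1$, so Feldman's lower bound is of exactly the right order.

When $L$ is much larger than $c$, the gain is polynomial. On the Euclidean ball we prove that the sample complexity is
\[ \Theta\Big(\frac{cd}{\eps}\ln\frac{eL}{c}+\frac{c^2}{\eps^2}\ln\frac1\delta\Big). \]
Thus the Lipschitz constant enters only through a logarithm, and that logarithm is needed. For example, take $c=1$, $L=d$, $\eps=\frac1d$ and constant $\delta$. Then \eqref{eq:CLY} is of order $d^4$, uniform convergence gives $O(d^3\ln d)$, and the correct order is $d^2\ln d$. For general norms, we reduce the quadratic dependence on $L$ to a linear one, which is optimal for some norms.

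Our lower bounds hold for all exact empirical minimizers at once. Consequently, in both settings, no rule for breaking ties can save more than a constant factor.

\section{Formal Setup and Main Result}

Let $\|\cdot\|$ be a norm on $\R^d$, with unit ball $\cK$ and dual norm $\|\cdot\|_\star$. A \emph{$(c,L)$-problem} consists of a set $Z$, a distribution $\cD$ on $Z$, and convex $L$-Lipschitz functions $f_z:\R^d\to\R$ with $|f_z|\le c$ on $\cK$. As in~\cite{CLY}, the set $Z$ is finite; its size plays no role in the bounds. We always assume $0<c\le L$. This costs nothing, since subtracting $f_z(0)$ from $f_z$ makes it bounded by $L$ on $\cK$.

Fix a minimizer $x^\star$ of $F$ in $\cK$. For a sample $S=(z_1,\ldots,z_n)\sim\cD^n$, write
\[ \Delta(x)=F(x)-F(x^\star)\qquad\text{and}\qquad\hat\Delta(x)=\hat F(x)-\hat F(x^\star). \]
Given $\eps$ and $\delta$, a sample size $n\geq 1$ is called
\begin{itemize}
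\item \emph{sufficient} if for every $(c,L)$-problem, with probability at least $1-\delta$, all $x\in\cK$ satisfy
\[ \hat\Delta(x)\le\frac\eps2\ \ \Longrightarrow\ \ \Delta(x)\le\eps; \]
\item \emph{insufficient} if for some $(c,L)$-problem, with probability greater than $\delta$, every minimizer $\hat x$ of $\hat F$ in $\cK$ has $\Delta(\hat x)>\eps$.
\end{itemize}
We say that \emph{the sample complexity of ERMs is $\Theta(Q)$} if there are absolute constants $C,\kappa>0$ such that, for all $0<\eps\le\kappa c$ and $0<\delta\le\frac14$, every $n\geq CQ$ is sufficient and every $n\le\kappa Q$ is insufficient. Throughout, the value of the absolute constant $C$ may change from line to line.

We begin with the Euclidean unit ball $\cB$.

\begin{theorem}\label{thm:main}
For $\cK=\cB$, $d\geq3$ and all $0<c\le L$, the sample complexity of ERMs is
\[ \Theta\Big(\frac{cd}{\eps}\ln\frac{eL}{c}+\frac{c^2}{\eps^2}\ln\frac1\delta\Big). \]
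\end{theorem}

The assumption $d\geq3$ is used only for the lower bound.

\subsection{General norms}
The letters $\sigma,\sigma_1,\sigma_2,\ldots$ denote independent uniform signs. The \emph{type-2 constant} of the dual norm is the least $\tau$ such that
\[ \E\Big\|\sum_j\sigma_ja_j\Big\|_\star^2\le\tau^2\sum_j\|a_j\|_\star^2 \]
for every finite sequence $a_1,a_2,\ldots$ in $\R^d$. For the $\ell_p$ ball, $\tau^2$ is of order $\min\{\frac p{p-1},\ln(ed)\}$ when $1\le p\le2$, and of order $d^{1-2/p}$ when $2\le p\le\infty$ (see~\cite{TJbook}).

\begin{theorem}\label{thm:mainG}
For every $d\geq1$, every norm on $\R^d$, and $c=L=1$, the sample complexity of ERMs is
\[ \Theta\Big(\frac d\eps+\frac{\tau^2+\ln(1/\delta)}{\eps^2}\Big). \]
\end{theorem}

Both upper bounds follow from one inequality, which holds for all values of the parameters. Put
\[ \bar d=d\ln\frac{eL}{c}. \]

\begin{theorem}\label{thm:dev}
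Let $V=c^2$ if $\cK=\cB$, and let $V=cL\tau^2$ otherwise. For every $(c,L)$-problem, every $n\geq1$ and every $0<\delta<1$, with probability at least $1-\delta$, all $x\in\cK$ satisfy
\[ |\hat\Delta(x)-\Delta(x)|\le C\bigg(\sqrt{\Delta(x)\,\frac{c\bar d}{n}}+\frac{c\bar d}{n}+\sqrt{\frac{V+c^2\ln(2/\delta)}{n}}\bigg). \]
Consequently, every $n\geq C\big(\frac{c\bar d}{\eps}+\frac{V+c^2\ln(2/\delta)}{\eps^2}\big)$ is sufficient.
\end{theorem}

Up to constants, this sample size is never larger than \eqref{eq:CLY}; see Remark~\ref{rem:compare}. The two values of $V$ reflect a real difference: Appendix~\ref{sec:app} gives norms, within a factor of two of a Euclidean norm, for which $V$ must be of order $cL$. We do not determine the sample complexity of each individual non-Euclidean norm when $L\gg c$.

\section{On the proof}

We start from the decomposition introduced in~\cite{CLY}. Each $f_z(x)-f_z(x^\star)$ is the sum of a truncated tangent $\ell_z(x)$ and a non-negative remainder $T_z(x)$, the truncated Bregman divergence. We analyze both parts differently from~\cite{CLY}.

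The factor $\ln\frac1\eps$ in \eqref{eq:CLY} is the price of a union bound over a single fine net. We instead use Dudley's method of chaining over nets at all scales. To keep the fast rate, we represent each ball of each cover by the point at which $T=\E T_z$ is \emph{smallest}. Every point on the chain leading to $x$ then has mean at most $T(x)$. By non-negativity, the $k$th link has variance $O(2^{-k}c\,T(x))$. This is proportional to $T(x)$, and it decays quickly enough to pay for the growth of the nets.

For the tangents, we observe that large subgradients at a minimizer must be rare. A single one can have norm $L$, but the average norm is at most $2c$. On the Euclidean ball more is true: the component orthogonal to $x^\star$ has second moment at most $4c^2$. The remaining component is one-dimensional, and a maximal inequality handles it.

The lower bounds on the dimension term use Feldman's construction~\cite{Feldman}, in which each sample penalizes a random family of caps of $\cK$. Narrow caps, which Feldman used for losses with no Lipschitz bound, give the factor $\ln\frac{eL}c$. To find enough caps in an arbitrary ball we use Milman's quotient of subspace theorem, as Bourgain did to find many separated unit vectors (see~\cite{ABV}). To make all ERMs fail, we use the idea of Burla and Livni~\cite{BL}: linear noise encodes the sample, and a convex function decodes it into a bad minimizer. Our version needs only one extra dimension and works in any norm. Unlike theirs, it gives no polynomial guarantee for approximate minimizers. Finally, the term $\frac{\tau^2}{\eps^2}$ comes from linear noise, together with a theorem of Tomczak-Jaegermann.

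\section{Preliminaries}

\subsection{First-order optimality}
By first-order optimality and the sum rule for subgradients (see~\cite[Proposition 3]{CLY}), there are $g_z\in\partial f_z(x^\star)$ with $\|g_z\|_\star\le L$ such that
\begin{equation}\label{eq:foo}
\ip{\E g_z}{x-x^\star}\geq0\qquad\text{for all }x\in\cK.
\end{equation}
We fix these vectors for the proof of Theorem~\ref{thm:dev}. For $x\in\cK$, convexity gives
\begin{equation}\label{eq:tangent}
\ip{g_z}{x-x^\star}\le f_z(x)-f_z(x^\star)\le2c.
\end{equation}

\subsection{The truncated divergence}
Following~\cite{CLY}, define on $\cK$
\[ \ell_z(x)=\max\{-2c,\ip{g_z}{x-x^\star}\}\qquad\text{and}\qquad T_z(x)=f_z(x)-f_z(x^\star)-\ell_z(x). \]
By \eqref{eq:tangent} and $|f_z|\le c$, we have $|\ell_z|\le2c$ and $0\le T_z\le4c$. Also, $T_z$ is $2L$-Lipschitz and $T_z(x^\star)=0$. Write $\ell,T$ for the expectations over $z$, and $\hat\ell,\hat T$ for the sample averages. By \eqref{eq:foo} we have $\ell\geq0$. Therefore,
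\begin{equation}\label{eq:split}
\Delta=T+\ell,\qquad\hat\Delta=\hat T+\hat\ell,\qquad 0\le T\le\Delta.
\end{equation}

\subsection{Covering and packing numbers}
For $0<r\le1$, the usual volume argument covers $\cK$ by at most $(3/r)^d$ closed balls of radius $r$ with centers in $\cK$. We also need a standard bound in the other direction.

\begin{lemma}\label{lem:pack}
For $k\geq2$ and $0<\rho\le\frac12$, there are at least $(2\rho)^{-(k-1)}$ Euclidean unit vectors in $\R^k$ whose pairwise inner products are at most $1-\frac{\rho^2}2$.
\end{lemma}

\begin{proof}
Take a maximal set of unit vectors with pairwise distances at least $\rho$, and let $N$ be its size. The balls of radius $2\rho$ around these vectors cover the shell $1-\rho\le\|x\|_2\le1+\rho$. Comparing volumes, $N(2\rho)^k\geq(1+\rho)^k-(1-\rho)^k\geq2\rho$.
\end{proof}

\subsection{Concentration inequalities}
We use Bernstein's inequality in the following form. If $Y_1,\ldots,Y_n$ are independent copies of $Y$ and $|Y|\le b$, then for every $s>0$, with probability at least $1-2e^{-s}$,
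\begin{equation}\label{eq:bern}
\Big|\frac1n\sum_iY_i-\E Y\Big|\le\sqrt{\frac{2s\,\E Y^2}{n}}+\frac{2bs}n.
\end{equation}
The contraction lemma~\cite[Lemma 26.9]{SSBD} says that for a bounded set $U\subset\R^n$ and $1$-Lipschitz functions $\phi_i:\R\to\R$,
\begin{equation}\label{eq:contr}
\E\sup_{u\in U}\sum_i\sigma_i\phi_i(u_i)\le\E\sup_{u\in U}\sum_i\sigma_iu_i.
\end{equation}
For independent random vectors $Y_i$ and any norm, the Efron--Stein inequality~\cite[Theorem 3.1]{BLM} gives
\begin{equation}\label{eq:ES}
\Var\Big\|\sum_iY_i\Big\|\le\sum_i\E\|Y_i\|^2.
\end{equation}
Lastly, let $\xi$ be a sum of $n$ independent variables, each of which is a uniform sign with probability $q$ and zero otherwise. If $nq\geq\frac12$, then $\E\xi^2=nq$ and $\E\xi^4\le nq+3(nq)^2\le5(nq)^2$. By H\"older's inequality,
\begin{equation}\label{eq:sparse}
\E|\xi|\geq\frac{(\E\xi^2)^{3/2}}{(\E\xi^4)^{1/2}}\geq\sqrt{\frac{nq}5}.
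\end{equation}

\subsection{Two theorems on normed spaces}
The next two results are needed only for the lower bound in Theorem~\ref{thm:mainG}. We fix an absolute constant $A\geq1$ for which both hold.

\begin{theorem*}[Milman's quotient of subspace theorem~\cite{Milman}]
Every $m$-dimensional normed space has a subspace $E$ and a linear map $P:E\to\R^k$, with $k\geq\frac m2$, such that the image of the unit ball of $E$ contains the Euclidean ball of radius $\frac1A$ and is contained in the Euclidean unit ball.
\end{theorem*}

\begin{theorem*}[Tomczak-Jaegermann~\cite{TJ}]
The type-2 constant of a $d$-dimensional space is attained, up to an absolute factor, on at most $d$ vectors. That is, there are non-zero $a_1,\ldots,a_k\in\R^d$ with $k\le d$ such that
\[ \sum_j\|a_j\|_\star^2=1\qquad\text{and}\qquad\E\Big\|\sum_j\sigma_ja_j\Big\|_\star^2\geq\frac{\tau^2}{A^2}. \]
\end{theorem*}

The second theorem is often stated with Gaussians in place of signs. For any given number of vectors, the two type-2 constants differ by a factor of at most $\sqrt{\pi/2}$.

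\section{The Euclidean norm}

This section proves Theorem~\ref{thm:main} and the Euclidean case of Theorem~\ref{thm:dev}. All of its claims except Claim~\ref{clm:euclid} hold for every norm, and we reuse them in Section~\ref{sec:general}.

\subsection{The divergence}
The first claim is the step that removes $\ln\frac1\eps$.

\begin{claim}\label{clm:chain}
Let $0<\delta<1$ and $H=\bar d+\ln\frac1\delta$. With probability at least $1-\delta$, all $x\in\cK$ satisfy
\[ |\hat T(x)-T(x)|\le C\bigg(\sqrt{T(x)\,\frac{cH}n}+\frac{cH}n\bigg). \]
\end{claim}

\begin{proof}
For each $k\geq1$, cover $\cK$ by at most $(3\cdot2^kL/c)^d$ closed balls of radius $2^{-k}c/L$. In the intersection of each ball with $\cK$, choose a minimizer of the continuous function $T$. Let $N_k$ be the set of chosen points, and let $N_0=\{x^\star\}$. These sets do not depend on the sample.

For $x\in\cK$ and $k\geq1$, let $x_k\in N_k$ be the point chosen from some ball that contains $x$. Let $x_0=x^\star$. Then for all $k\geq0$ and all $z$,
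\begin{equation}\label{eq:chain}
T(x_k)\le T(x)\qquad\text{and}\qquad|T_z(x)-T_z(x_k)|\le4c\,2^{-k}.
\end{equation}
For $k\geq1$, this follows from the choice of $x_k$ and because $T_z$ is $2L$-Lipschitz. For $k=0$, it follows from $T_z(x^\star)=0$ and $0\le T_z\le4c$.

By \eqref{eq:chain}, the link $Y_k=T_z(x_k)-T_z(x_{k-1})$ is at most $b_k=12c\,2^{-k}$ in absolute value. Since $T_z\geq0$,
\begin{equation}\label{eq:linkvar}
\E Y_k^2\le b_k\,\E|Y_k|\le b_k\big(T(x_k)+T(x_{k-1})\big)\le2b_kT(x).
\end{equation}
As $x$ ranges over $\cK$, at most $(3\cdot2^kL/c)^{2d}$ pairs $(x_k,x_{k-1})$ occur. Apply \eqref{eq:bern} to the link of each such pair, with
\[ s=s_k=2d\ln\frac{3\cdot2^kL}c+\ln\frac{2^{k+1}}\delta\le5kH. \]
The total failure probability, over all pairs and all $k\geq1$, is at most $\sum_k2^{-k}\delta=\delta$.

Suppose that no failure occurs. By \eqref{eq:chain}, we have $T_z(x)=\sum_{k\geq1}Y_k$ for every $z$. Hence, by \eqref{eq:linkvar},
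\[ |\hat T(x)-T(x)|\le\sum_{k\geq1}\bigg(\sqrt{240\,k2^{-k}\,T(x)\frac{cH}n}+120\,k2^{-k}\frac{cH}n\bigg). \]
The series $\sum_k\sqrt{k2^{-k}}$ and $\sum_kk2^{-k}$ both converge.
\end{proof}

\subsection{The linear part}
The truncated tangents are controlled by
\[ \cR_n=\E_{S,\sigma}\sup_{x\in\cK}\frac1n\sum_{i=1}^n\sigma_i\ell_{z_i}(x). \]
Indeed, by symmetrization~\cite[Lemma 26.2]{SSBD}, each of $\sup_\cK(\ell-\hat\ell)$ and $\sup_\cK(\hat\ell-\ell)$ has expectation at most $2\cR_n$. Replacing one sample changes each of them by at most $\frac{4c}n$. So McDiarmid's inequality~\cite[Theorem 6.2]{BLM} shows that, with probability at least $1-\frac\delta2$,
\begin{equation}\label{eq:linear}
\sup_{x\in\cK}|\hat\ell(x)-\ell(x)|\le2\cR_n+4c\sqrt{\frac{\ln(4/\delta)}{2n}}.
\end{equation}
To bound $\cR_n$, we first show that a typical subgradient has norm $O(c)$.

\begin{claim}\label{clm:grad}
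The numbers $\alpha_z=\ip{g_z}{x^\star}$ satisfy $\|g_z\|_\star\le2c+\alpha_z$ and $\E\alpha_z\le0$.
\end{claim}

\begin{proof}
For the first inequality, take the supremum over $x\in\cK$ in \eqref{eq:tangent}. For the second, take $x=0$ in \eqref{eq:foo}.
\end{proof}

\begin{claim}\label{clm:euclid}
If $\cK=\cB$, then $\cR_n\le\frac{10c}{\sqrt n}$.
\end{claim}

\begin{proof}
Write $x^\star=rv$, where $v$ is a unit vector and $0\le r\le1$. Decompose $g_z=b_zv+u_z$ with $u_z\perp v$. Since $\alpha_z=rb_z$, Claim~\ref{clm:grad} gives
\[ \|u_z\|_2^2=\|g_z\|_2^2-b_z^2\le(2c+\alpha_z)^2-\alpha_z^2=4c^2+4c\alpha_z. \]
Setting $m_z=2c+\|u_z\|_2$, we get
\begin{equation}\label{eq:moments}
\E\|u_z\|_2^2\le4c^2\qquad\text{and}\qquad\E m_z^2\le16c^2.
\end{equation}

Let $\clip_m$ be the projection of $\R$ onto $[-m,m]$. For $x\in\cB$ and $s=\ip vx-r$,
\[ \ell_z(x)=\clip_{2c}\big(b_zs+\ip{u_z}x\big)=\clip_{2c}\big(\clip_{m_z}(b_zs)+\ip{u_z}x\big). \]
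The first equality uses \eqref{eq:tangent}. For the second, note that if $|b_zs|>m_z$, then the two arguments of $\clip_{2c}$ have the same sign and absolute value at least $2c$.

Fix the sample, and abbreviate the subscript $z_i$ to $i$. By \eqref{eq:contr},
\begin{equation}\label{eq:two}
\E_\sigma\sup_{x\in\cB}\sum_i\sigma_i\ell_i(x)\le\E_\sigma\sup_{s\in\R}\sum_i\sigma_i\clip_{m_i}(b_is)+\E_\sigma\Big\|\sum_i\sigma_iu_i\Big\|_2.
\end{equation}
The last term is at most $(\sum_i\|u_i\|_2^2)^{1/2}$. For the other term, order the sample so that $|b_i|/m_i$ is non-increasing. For every $s$, the numbers $\theta_i=\min\{1,|b_is|/m_i\}$ then form a non-increasing sequence in $[0,1]$. Put $\theta_{n+1}=0$ and $M_k=\sum_{i\le k}\sigma_i\sgn(b_i)m_i$. Summation by parts gives
\[ \sum_i\sigma_i\clip_{m_i}(b_is)=\sgn(s)\sum_{k=1}^n(\theta_k-\theta_{k+1})M_k\le\max_k|M_k|. \]
The right-hand side does not depend on $s$. By Doob's $L^2$ maximal inequality, its expectation is at most $2(\sum_im_i^2)^{1/2}$. Averaging \eqref{eq:two} over the sample, and using Jensen's inequality and \eqref{eq:moments}, we get $n\cR_n\le8c\sqrt n+2c\sqrt n$.
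\end{proof}

\subsection{Hard problems}
We turn to the lower bound. The first construction turns many separated caps of $\cK$ into a problem whose empirical minimizer is unique and likely to be bad.

\begin{claim}\label{clm:caps}
Let $\varphi$ be a non-zero linear functional on $\R^d$. Let $0<h<1$ and $0<\beta\le1$ satisfy $L(1-(1-h)\beta)\le c$. Suppose that there are $v_1,\ldots,v_N\in\cK\cap\ker\varphi$ and $a_1,\ldots,a_N$ of dual norm at most one such that
\[ \ip{a_j}{v_j}=\beta\qquad\text{and}\qquad\ip{a_j}{v_i}\le(1-h)\beta\quad\text{for }i\neq j. \]
Put $\gamma=\frac{L\beta h}4$. If $\eps\le\frac\gamma4$ and $\delta\le\frac14$, then every $n\le\frac{\gamma\ln N}{4\eps}$ is insufficient.
\end{claim}

\begin{proof}
\emph{A bad minimizer.} For $j\in[N]$, let
\[ \psi_j(x)=\frac L2\max\{0,\ip{a_j}x-(1-h)\beta\}\qquad\text{and}\qquad w_j=\Big(1-\frac h2\Big)v_j, \]
and let $w_0=0$. The points $w_0,\ldots,w_N$ are in the interior of $\cK$. We have $\psi_j(w_j)=\gamma$, and $\psi_j$ vanishes in a neighborhood of $w_i$ for every $i\neq j$, including $i=0$.

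Let $z$ be a random subset of $[N]$ that contains each element independently with probability $p=\frac{2\eps}\gamma\le\frac12$. Let $f_z=\max_{j\in z}\psi_j$, with $f_\emptyset=0$. These functions are convex and $\frac L2$-Lipschitz. They take values in $[0,\frac c2]$ on $\cK$, and they vanish at the origin.

Regard a sample $S$ as a multiset of size $n$. Let $j(S)$ be the least element of $[N]$ that belongs to no member of $S$, and let $j(S)=0$ if there is none. The elements of $[N]$ are missed independently, each with probability $(1-p)^n\geq e^{-2pn}\geq\frac1N$. So
\[ \Pr[j(S)\neq0]\geq1-\frac1e>\delta. \]

Number the possible values of $z$ by $0,1,2,\ldots$, and give the $k$th value the label $t_z=s(n+1)^k$, where $s>0$. By uniqueness of expansions in base $n+1$, the averages $t_S=\frac1n\sum_it_{z_i}$ are distinct for distinct multisets. Fix $y$ with $\varphi(y)=1$, and define
\[ x_S=w_{j(S)}+t_Sy,\qquad\text{so that}\qquad\varphi(x_S)=t_S. \]
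There are finitely many multisets. We can therefore choose $s$ so small that, for every $S$, we have $x_S\in\cK$ and $\hat F(x_S)=0$, and in addition $\psi_{j(S)}(x_S)\geq\frac34\gamma$ if $j(S)\neq0$. Then $x_S$ minimizes $\hat F$, and
\begin{equation}\label{eq:bad}
j(S)\neq0\ \ \Longrightarrow\ \ F(x_S)-F(0)\geq\tfrac34p\gamma=\tfrac32\eps.
\end{equation}

\emph{Making it the only minimizer.} Choose $M$ such that $M(t_S-t_{S'})^2\geq2$ whenever $S\neq S'$. Define the convex Lipschitz functions
\[ q_z(x)=\max_{S'}\Big\{\|x-x_{S'}\|+M\big(2t_{S'}\varphi(x)-t_{S'}^2\big)\Big\}-2Mt_z\varphi(x), \]
where $S'$ ranges over all multisets of size $n$. Let $\hat q$ be the average of $q_z$ over the sample $S$. The term $S'=S$ shows that
\[ \hat q(x)\geq\|x-x_S\|-Mt_S^2\qquad\text{for all }x. \]
On the other hand, since $\|x_S-x_{S'}\|\le2$,
\[ \hat q(x_S)=\max_{S'}\big\{\|x_S-x_{S'}\|-M(t_S-t_{S'})^2\big\}-Mt_S^2=-Mt_S^2. \]
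So $x_S$ is the unique minimizer of $\hat q$. It also minimizes $\hat F$. Hence, for every $\eta>0$, it is the unique empirical minimizer for the losses $f_z+\eta q_z$.

Take $\eta$ so small that every $\eta q_z$ is $\frac L2$-Lipschitz and satisfies $|\eta q_z|<\min\{\frac c2,\frac\eps4\}$ on $\cK$. The losses $f_z+\eta q_z$ then form a $(c,L)$-problem. By \eqref{eq:bad}, the excess risk of $x_S$ in this problem is greater than $\eps$ whenever $j(S)\neq0$.
\end{proof}

The second construction turns fluctuations of a random sum into excess risk.

\begin{claim}\label{clm:noise}
Let $\eps\le\frac c4$. Let $Y$ be a finitely supported random vector with $\E Y=0$ and $\|Y\|_\star\le1$. If independent copies $Y_1,\ldots,Y_n$ of $Y$ satisfy
\[ \Pr\Big[\Big\|\sum_iY_i\Big\|_\star>\frac{4\eps n}c\Big]>\delta, \]
then $n$ is insufficient.
\end{claim}

\begin{proof}
The losses $f_Y(x)=\frac c2\ip Yx+2\eps\|x\|$ form a $(c,L)$-problem with $\Delta(x)=2\eps\|x\|$. On the stated event, the minimum of $\hat F$ in $\cK$ is negative. Since $\hat F$ is positively homogeneous, all its minimizers then have norm one.
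\end{proof}

\begin{claim}\label{clm:conf}
If $\eps\le\frac c{16}$ and $\delta\le\frac14$, then every $n\le\frac{c^2\ln(1/\delta)}{2560\,\eps^2}$ is insufficient.
\end{claim}

\begin{proof}
Put $t=\frac{4\eps}c\le\frac14$. By Claim~\ref{clm:noise}, with $Y=\sigma a$ and $\|a\|_\star=1$, it is enough to show that $\Pr[|\sum_{i\le n}\sigma_i|>tn]>\delta$. Let
\[ m_0=\Big\lfloor\frac1{16t^2}\Big\rfloor\geq\frac1{32t^2}\qquad\text{and}\qquad k_0=\Big\lfloor\log_8\frac2\delta\Big\rfloor\geq\frac15\ln\frac1\delta. \]
Since $n\le k_0m_0$, we can split $[n]$ into at most $k_0$ non-empty blocks of size at most $m_0$. The sum $X$ of the signs in a block of size $m$ has $\E X^2=m$ and $\E X^4\le3m^2$. By the Paley--Zygmund inequality,
\[ \Pr[|X|>tm]\geq\Pr\Big[X^2>\frac m{16}\Big]\geq\frac13\Big(\frac{15}{16}\Big)^2>\frac14. \]
By symmetry and independence, this happens in all blocks, with a common sign, with probability greater than $2\cdot8^{-k_0}\geq\delta$.
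\end{proof}

\subsection{Putting it together}\label{sec:together}
We first derive Theorem~\ref{thm:dev} from the bound
\begin{equation}\label{eq:RV}
\cR_n\le10\sqrt{V/n},
\end{equation}
which Claim~\ref{clm:euclid} provides for $\cK=\cB$. Since $|\hat\Delta-\Delta|\le4c$, we may assume $\ln\frac2\delta\le n$. Combine \eqref{eq:split}, \eqref{eq:linear}, and Claim~\ref{clm:chain} with $\frac\delta2$ in place of $\delta$. With probability at least $1-\delta$, all $x\in\cK$ satisfy
\[ |\hat\Delta(x)-\Delta(x)|\le C\bigg(\sqrt{\Delta(x)\frac{c(\bar d+\ln\frac2\delta)}n}+\frac{c(\bar d+\ln\frac2\delta)}n+\sqrt{\frac{V+c^2\ln\frac2\delta}n}\bigg). \]
Because $\Delta\le2c$ and $\ln\frac2\delta\le n$, the third term absorbs the contribution of $\ln\frac2\delta$ to the first two. This proves the inequality in Theorem~\ref{thm:dev}.

Next, $C\sqrt{\Delta(x)c\bar d/n}\le\frac14\Delta(x)+C^2c\bar d/n$. So for $n$ as in the last sentence of the theorem, with a large enough constant, the inequality gives
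\[ \tfrac34\Delta(x)\le\hat\Delta(x)+\tfrac\eps4\qquad\text{for all }x\in\cK. \]
Hence $n$ is sufficient. In particular, the upper bound in Theorem~\ref{thm:main} holds.

For the lower bound, let $\varphi$ be the last coordinate. Apply Lemma~\ref{lem:pack} in $\ker\varphi$ with $\rho=\frac14\sqrt{c/L}$. Since $d\geq3$, we get unit vectors $v_1,\ldots,v_N$ with
\[ \ln N\geq\frac{d-2}2\ln\frac{4L}c\geq\frac{\bar d}6. \]
Claim~\ref{clm:caps} applies with $a_j=v_j$, $\beta=1$ and $h=\frac c{32L}$, so that $\gamma=\frac c{128}$. Thus, for $\eps\le\frac c{512}$, every $n\le\frac{c\bar d}{3072\,\eps}$ is insufficient. Claim~\ref{clm:conf} deals with the other term in Theorem~\ref{thm:main}. The larger of the two terms is at least half of their sum, so the theorem follows. \qed

\section{General norms}\label{sec:general}

Three steps remain for an arbitrary norm. We need to verify \eqref{eq:RV}, to find exponentially many caps, and to show that the type-2 constant is an obstruction.

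\subsection{The linear part}

\begin{claim}\label{clm:radG}
For every norm, $\cR_n\le\tau\sqrt{2cL/n}$.
\end{claim}

\begin{proof}
Claim~\ref{clm:grad} gives $\E\|g_z\|_\star\le2c$, and so $\E\|g_z\|_\star^2\le2cL$. Each $\ell_z(x)$ is a $1$-Lipschitz function of $\ip{g_z}x$. By \eqref{eq:contr}, Jensen's inequality and the definition of $\tau$,
\[ n\cR_n\le\E\Big\|\sum_i\sigma_ig_{z_i}\Big\|_\star\le\tau\sqrt{n\,\E\|g_z\|_\star^2}\le\tau\sqrt{2cLn}. \qedhere \]
\end{proof}

\subsection{Hard problems}
In this subsection, $c=L=1$ and $\delta\le\frac14$.

\begin{claim}\label{clm:dimG}
If $d\geq6$ and $\eps\le\frac1{512A}$, then every $n\le\frac d{3072A\,\eps}$ is insufficient.
\end{claim}

\begin{proof}
Fix a non-zero functional $\varphi$, and apply Milman's theorem to $\ker\varphi$. We get a subspace $E\subseteq\ker\varphi$ and a map $P:E\to\R^k$ with $k\geq\frac{d-1}2$. Lemma~\ref{lem:pack} with $\rho=\frac14$ gives unit vectors $u_1,\ldots,u_N\in\R^k$ whose pairwise inner products are at most $\frac{31}{32}$, where
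\[ \ln N\geq(k-1)\ln2\geq\frac d4\ln2\geq\frac d6. \]
Choose $v_j\in\cK\cap E$ with $Pv_j=u_j/A$. The functional $x\mapsto\ip{u_j}{Px}$ has norm at most one on $E$. By the Hahn--Banach theorem, it extends to a functional $a_j$ on $\R^d$ with $\|a_j\|_\star\le1$. We have $\ip{a_j}{v_i}=\ip{u_j}{u_i}/A$. So Claim~\ref{clm:caps} applies with $\beta=\frac1A$, $h=\frac1{32}$ and $\gamma=\frac1{128A}$.
\end{proof}

\begin{claim}\label{clm:type}
If $\tau\geq10A$ and $\eps\le\frac14$, then every $n$ with $d\le n\le\frac{\tau^2}{800A^2\eps^2}$ is insufficient.
\end{claim}

\begin{proof}
Let $a_1,\ldots,a_k$ be given by the theorem of Tomczak-Jaegermann. Draw $J\in[k]$ according to the probabilities $p_j=\frac12(\|a_j\|_\star^2+\frac1k)$, and let
\[ Y=\frac{\sigma a_J}{\sqrt{2p_J}}. \]
This vector is symmetric, and $\|Y\|_\star\le1$. For $n$ independent copies of it, put
\[ W=\Big\|\sum_iY_i\Big\|_\star=\Big\|\sum_j\frac{\xi_j}{\sqrt{2p_j}}a_j\Big\|_\star, \]
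where $\xi_j$ is the sum of the signs of the copies with $J=j$. Since $n\geq d$, we have $np_j\geq\frac12$. So \eqref{eq:sparse} gives $\E|\xi_j|/\sqrt{2p_j}\geq\sqrt{n/10}$.

The function $\Phi(t)=\E\|\sum_j\sigma_jt_ja_j\|_\star^2$ on $\R^k$ is convex, and it is even in each coordinate. It is therefore non-decreasing in each coordinate on $[0,\infty)^k$. The law of $(\xi_1,\ldots,\xi_k)$ is invariant under changing the signs of any set of coordinates. By Jensen's inequality,
\[ \E W^2=\E\,\Phi\Big(\frac{|\xi_1|}{\sqrt{2p_1}},\ldots,\frac{|\xi_k|}{\sqrt{2p_k}}\Big)\geq\frac n{10}\Phi(1,\ldots,1)\geq\frac{n\tau^2}{10A^2}\geq10n. \]
By \eqref{eq:ES}, $\Var W\le n$. Hence $(\E W)^2\geq\frac9{10}\E W^2$, and for every $n\geq d$,
\begin{equation}\label{eq:EW}
\E W\geq\frac{3\tau\sqrt n}{10A}\geq3\sqrt n.
\end{equation}
By Chebyshev's inequality, $W>\frac12\E W$ with probability at least $\frac59$. The upper bound on $n$ and \eqref{eq:EW} give $\frac12\E W\geq4\eps n$. Now apply Claim~\ref{clm:noise}.
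\end{proof}

\subsection{Putting it together}
Claim~\ref{clm:radG} gives \eqref{eq:RV} with $V=cL\tau^2$. The argument of Section~\ref{sec:together} therefore proves Theorem~\ref{thm:dev} for every norm. Taking $c=L=1$ gives the upper bound in Theorem~\ref{thm:mainG}.

For the lower bound, let $\kappa$ be a small enough absolute constant, let $\eps\le\kappa$, and suppose that $n\le\kappa\big(\frac d\eps+\frac{\tau^2+\ln(1/\delta)}{\eps^2}\big)$. Then one of the following cases holds. Recall that $\ln\frac1\delta\geq1$.
\begin{enumerate}
\item $n\le3\kappa\ln(1/\delta)/\eps^2$. Here Claim~\ref{clm:conf} applies.
\item $n\le3\kappa d/\eps$. If $d\geq6$, then Claim~\ref{clm:dimG} applies. Otherwise $n\le18\kappa/\eps^2$, and Claim~\ref{clm:conf} applies.
\item $n\le3\kappa\tau^2/\eps^2$. If $\tau<10A$, then Claim~\ref{clm:conf} applies. If $n<d$, then $n\le\kappa d/\eps$, and we are in the second case. Otherwise Claim~\ref{clm:type} applies.
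\end{enumerate}
In each case $n$ is insufficient, which proves Theorem~\ref{thm:mainG}. \qed

\begin{remark}\label{rem:compare}
To compare Theorem~\ref{thm:dev} with \eqref{eq:CLY}, recall that the Rademacher complexity $\rad(\cK,n)$ of~\cite{CLY} is the supremum of $\frac1n\E\|\sum_{i\le n}\sigma_ia_i\|_\star$ over vectors with $\|a_i\|_\star\le1$. It is non-increasing in $n$. For $n\geq d$, it is $\Omega(\tau/\sqrt n)$. This follows from \eqref{eq:EW} and the symmetry of $Y$ if $\tau\geq10A$, and from \eqref{eq:sparse} with $q=1$ otherwise. Consequently,
\[ d+\rad_\cK^{-1}\Big(\frac\eps{2L}\Big)=\Omega\Big(\frac{L^2\tau^2}{\eps^2}\Big). \]
So for $\eps\le\frac c3$, the expression in \eqref{eq:CLY} is at least a constant multiple of $\frac{cd}\eps\ln\frac L\eps+\frac{L^2\tau^2+c^2\ln(1/\delta)}{\eps^2}$. Theorem~\ref{thm:dev} replaces $\ln\frac L\eps$ by $\ln\frac{eL}c$, and $L^2$ by $cL$.
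\end{remark}

\appendix

\section{Norms that need a linear dependence on $L$}\label{sec:app}

We show that the value $V=cL\tau^2$ in Theorem~\ref{thm:dev} cannot be lowered in general. The example is a ball with a small cube as a facet.

\begin{prop}
Let $0<\rho\le1$, let $c=4$ and $L=4/\rho$, and let $m\geq\max\{80,\rho^{-2}\}$ be an integer. There is a norm on $\R^{m+1}$, within a factor $2\rho\sqrt m$ of a Euclidean norm, with the following property. For every $n\geq2m/\rho$, there is a $(c,L)$-problem in which, with probability at least $\frac12$, every empirical minimizer $\hat x$ satisfies
\[ \Delta(\hat x)\geq\frac1{72}\sqrt{\frac{cL\tau^2}n}. \]
\end{prop}

When $m=\rho^{-2}$, the norm is within a factor of two of a Euclidean norm. Letting $n\to\infty$, so that $\frac{c\bar d}n$ is negligible, shows that $V$ must be $\Omega(cL)$ for this norm.

\begin{proof}
Put $R=\rho\sqrt m\geq1$. For $x=(t,y)\in\R\times\R^m$, define
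\[ \|x\|=\max\Big\{|t|,\ \frac{\|y\|_2}R,\ \frac{|t|+\|y\|_\infty}{1+\rho}\Big\}. \]
Then $\frac1{\sqrt2R}\|x\|_2\le\|x\|\le\sqrt2\|x\|_2$, so $\tau\le2R$ and $cL\tau^2\le64\rho m$. Hence $\lambda=\sqrt{\frac{\rho m}{80n}}$ satisfies
\[ \frac1{72}\sqrt{\frac{cL\tau^2}n}\le\lambda\le\frac\rho{12}. \]

Let $z=(b,\sigma,J)$ have independent entries, where $b\in\{0,1\}$ has mean $p=\frac\rho4$ and $J$ is uniform in $[m]$. Define
\[ f_z(t,y)=1-t+\frac\lambda\rho\|y\|_\infty+b\max\Big\{-1,\frac{\sigma y_J+t-1}\rho\Big\}. \]
This function is convex, with Lipschitz constant at most $1+\frac16+\frac2\rho\le L$. On $\cK$, the maximum lies in $[-1,1]$, so $|f_z|\le4$. Bounding the maximum from below by its second entry gives $F(t,y)\geq\frac\lambda\rho\|y\|_\infty$ on $\cK$. Also, $F(1,0)=0$. It is therefore enough to show that, with probability at least $\frac12$, every empirical minimizer has $\|y\|_\infty\geq\rho$.

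Let $\xi\in\R^m$ have coordinates $\xi_j=\sum_{i:J_i=j}b_i\sigma_i$, and let $W=\|\xi\|_1$. Since $\frac{np}m\geq\frac12$, inequalities \eqref{eq:sparse} and \eqref{eq:ES} give
\[ \E W\geq\sqrt{\frac{mnp}5}=2\lambda n\qquad\text{and}\qquad\Var W\le np. \]
By Chebyshev's inequality, $\Pr[W\le\lambda n]\le\frac{20}m\le\frac14$. By Markov's inequality, $\Pr[\sum_ib_i>\rho n]\le\frac14$. Suppose that neither event occurs. The point $(1,-\rho\sgn\xi)$ belongs to $\cK$, and its empirical risk is $\lambda-\frac Wn<0$. On the other hand, every $(t,y)\in\cK$ with $\|y\|_\infty<\rho$ satisfies
\[ \hat F(t,y)\geq(1-t)\Big(1-\frac{\sum_ib_i}{\rho n}\Big)+\frac{\|y\|_\infty}\rho\Big(\lambda-\frac Wn\Big)>\lambda-\frac Wn. \]
So no such point minimizes $\hat F$.
\end{proof}

\end{document}
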